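# A Fourth-Moment Proof of Color Recovery in Stochastic Blockmodels with Two Latent Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A random graph with two latent blocks is considered, with fixed edge probabilities and with block proportions tending to positive limits. Snijders and Nowicki (1997) showed that, if the blocks have different limiting expected degrees after division by the number of vertices, cutting the ordered degrees at their largest gap recovers the blocks with probability tending to 1. The earlier proofs rest on an exponential tail inequality. A self-contained proof is given that needs only Markov's inequality and a count of the terms in a fourth power. It uses the independence of four edges at a time, and an example shows that three would not suffice.

As a by-product, a complete proof is obtained for the recovery procedure based on common neighbors, which requires only that the three edge probabilities are not all equal.

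**Keywords:** Colored graph; Degree sequence; Fourth moment; Largest gap; Limited independence.

## 1. Introduction

In a stochastic blockmodel (Holland, Laskey, and Leinhardt 1983), each vertex of a graph carries a color, and the chance that two vertices are adjacent is determined by their colors. When the colors are hidden, a basic question is whether the edges reveal them.

Snijders and Nowicki (1997, Theorem 1) answered this question for two colors, fixed edge probabilities, and distinct limiting normalized degrees. They showed that the largest gap in the degree sequence separates the colors with probability tending to 1. They attribute the procedure also to Frank and Nowicki (1993), and a related result to Grusho. Their proof splits each degree into two binomial variables, quotes a large deviations bound for each, and applies Boole's inequality twice.

The simplest earlier proof that we know is that of Channarond, Daudin, and Robin (2012, Section 3), who treat any number of blocks and average over the colors. They apply the inequality of Hoeffding (1963) to each whole degree and take a union bound over the vertices. Brault and Channarond (2016) follow the same route for data matrices with row and column blocks. These arguments are short because their probabilistic work is done inside Hoeffding's inequality. Proving that inequality involves an exponential transform, an analytic estimate of a moment generating function, and the optimization of a free parameter.

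In this paper we remove that ingredient. A wrong classification forces the sum of the fourth powers of the centered degrees to be at least a constant times $n^4$, while a direct count shows that the expectation of this sum is at most $3n^3$. Nothing else is needed for the theorem in its original form, conditional on the colors.

The tools are classical. The fourth-moment count comes from Cantelli's proof of the strong law of large numbers (see Billingsley 1995, Section 6). Alon and Nussboim (2008, Lemmas 3 and 4) used moment bounds to control degrees and numbers of common neighbors in graphs with a single edge probability and limited independence. In particular, they noted that four-wise independence suffices for the degrees. The observation that small deviations put the largest gap in the right place occurs in both Snijders and Nowicki (1997) and Channarond et al. (2012). Our contribution is to combine these ideas into a recovery proof that quotes no concentration theorem.

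Section 2 fixes the notation and Section 3 states the results. Section 4 shows that moments of order three are not enough. The two theorems are proved in the Appendix.

## 2. Notation for the Two-Blockmodel

The vertices are $1,\ldots,n$. Vertex $i$ has color $x_i\in\{1,2\}$, and $n_k$ vertices have color $k$. The adjacency matrix $\mathbf Y=(Y_{ij})$ is symmetric with zero diagonal. Given the colors, the $Y_{ij}$ with $i<j$ are independent, and

$$P(Y_{ij}=1)=\eta_{x_ix_j},$$

where $\eta_{11}$, $\eta_{12}=\eta_{21}$, and $\eta_{22}$ lie in $[0,1]$. A color vector $\mathbf x$ is fixed for each $n$. Unless stated otherwise, probabilities and expectations are conditional on it.

The degree $Y_{i+}=\sum_j Y_{ij}$ has expectation $m_{x_i}$, where

$$m_1=(n_1-1)\eta_{11}+n_2\eta_{12},\qquad m_2=n_1\eta_{12}+(n_2-1)\eta_{22}.$$

We write $\Delta=m_2-m_1$.

## 3. Asymptotic Recovery of Colors

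### 3.1 Recovery from the Degrees

Arrange the degrees in nondecreasing order and locate the largest difference between consecutive terms, taking the first in case of a tie. Let $D$ be the degree at the lower end of this gap. The predicted coloring $F(\mathbf Y)$ assigns color 1 to the vertices of degree at most $D$, and color 2 to the others.

**Theorem 1** (Snijders and Nowicki 1997). *Let the edge probabilities be fixed, let $n_2/n\to\theta\in(0,1)$ as $n\to\infty$, and suppose that*

$$\theta\eta_{12}+(1-\theta)\eta_{11}<\theta\eta_{22}+(1-\theta)\eta_{12}. \tag{1}$$

*Then $P(F(\mathbf Y)=\mathbf x)\to1$.*

**Remarks.**

1. If the inequality in (1) is reversed, the theorem applies after the names of the colors are exchanged. If the colors are drawn independently, with probability $\theta$ for color 2, then $n_2/n\to\theta$ almost surely. The unconditional statement then follows by bounded convergence.

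2. Whenever both colors occur and $\Delta>0$, the proof gives

$$P(F(\mathbf Y)\ne\mathbf x)\le 768\,n^3/\Delta^4. \tag{2}$$

   For this bound, and hence for the theorem, it is enough that any four edge variables at a common vertex are independent.

3. The theorem asserts no rate, but the earlier proofs provide an exponential one. With fully independent edges, our argument also does so if a higher power replaces the fourth. Whenever both colors occur and $\Delta>0$,

$$P(F(\mathbf Y)\ne\mathbf x)\le n\exp\{1-\Delta^2/(120n)\}. \tag{3}$$

   The constant in the exponent is poorer than the one obtained from Hoeffding's inequality.

### 3.2 Recovery from Common Neighbors

When the two sides of (1) are equal, Theorem 1 does not apply. Snijders and Nowicki (1997, Section 6) proposed a second procedure that covers this case, based on the numbers of common neighbors

$$C_{ij}=\sum_{h\ne i,j}Y_{hi}Y_{hj}\qquad(i\ne j).$$

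It builds a list $s_1,\ldots,s_n$ of the vertices, with scores $d_1,\ldots,d_n$, and then cuts the list. Ties may be broken in any way.

1. Start with a pair $s_1,s_2$ maximizing $C_{ij}$, and put $d_1=d_2=C_{s_1s_2}$.
2. Once $s_1,\ldots,s_i$ are listed, give each unlisted vertex $j$ the score $\min_{h\le i}C_{s_hj}$. Append a vertex of highest score as $s_{i+1}$, and call its score $d_{i+1}$.
3. When the list is complete, choose $t$ maximizing $|d_t-d_{t+1}|$. Return $\{s_1,\ldots,s_t\}$ and its complement.

**Theorem 2.** *Let $\eta_{11},\eta_{12},\eta_{22}$ be fixed and not all equal, and let $n_2/n\to\theta\in(0,1)$. With probability tending to 1, the two sets returned are the two color classes, in one order or the other.*

This result is also due to Snijders and Nowicki, who sketched a proof. Their sketch assigns a single limiting score to all vertices of the block that is listed last. The first vertex of that block can in fact have a different limiting score, which creates a second gap of order $n$. Our proof follows their outline, with sixth moments in place of large deviations, and shows that this second gap is the smaller one.

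## 4. Example: Three-Wise Independent Edges

One may ask whether variances, or third moments, could do the work of the fourth moment in Theorem 1. The following example shows that they cannot. It uses the standard parity construction of three-wise independent bits (cf. Alon, Babai, and Itai 1986). Alon and Nussboim (2008) likewise base counterexamples on edge patterns that become unusually likely under limited independence.

Let $N=2^r$ with $r\ge2$, and take

$$n_1=2N,\qquad n_2=N,\qquad \eta_{11}=\eta_{22}=0,\qquad \eta_{12}=1/2.$$

Then $\theta=1/3$, and (1) reads $1/6<1/3$. Identify the vertices of color 2 with the vectors $v\in\{0,1\}^r$. For each vertex $i$ of color 1, choose $a_i\in\{0,1\}^r$ and $b_i\in\{0,1\}$, all independently and uniformly, and put

$$Y_{iv}=a_i\cdot v+b_i \pmod 2.$$

There are no edges within the blocks. Any three distinct vectors $(v,1)$ are linearly independent modulo 2, so any three edge variables are independent. Thus all joint moments of order at most three agree with those of the blockmodel.

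A vertex $i$ of color 1 has degree $N$ if $a_i=0$ and $b_i=1$, an event of probability $1/(2N)$. Some vertex of color 1 therefore has degree $N$ with probability at least

$$1-\Big(1-\frac1{2N}\Big)^{2N}\ge1-\frac1e.$$

A given vertex of color 2 has a $\mathrm{Bin}(2N,1/2)$ degree, which is at most $N$ with probability at least $1/2$. If both events occur, a vertex of color 1 has degree at least that of a vertex of color 2, so $F(\mathbf Y)\ne\mathbf x$. For every $r\ge 2$, then,

$$P(F(\mathbf Y)\ne\mathbf x)\ge \frac12-\frac1e>\frac18.$$

## 5. Discussion

Recovery from the degrees requires all $n$ of them to be near their expectations at once. For a deviation of order $n$ at one vertex, the second moment gives a probability bound of order $1/n$, which just fails to cover $n$ vertices. The fourth moment gives order $1/n^2$, and this is already enough. Section 4 shows that no argument using only joint moments of the edge variables of order at most three can prove Theorem 1. Exponential inequalities remain the better tool when good numerical error bounds are wanted, but neither recovery theorem depends on them.

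## Appendix

**Proof of Theorem 1.**

By (1), $\Delta/n$ has a positive limit. Take $n$ so large that $\Delta>0$ and both colors occur. Put $\xi_{ij}=Y_{ij}-EY_{ij}$ and

$$Z_i=Y_{i+}-m_{x_i}=\sum_j\xi_{ij}.$$

Suppose that $|Z_i|<\Delta/4$ for all $i$. Then two degrees of the same color differ by less than $\Delta/2$, while every degree of color 2 exceeds every degree of color 1 by more than $\Delta/2$. So the largest gap separates the colors, and $F(\mathbf Y)=\mathbf x$. An error therefore implies $\sum_iZ_i^4\ge(\Delta/4)^4$.

In the expansion

$$EZ_i^4=\sum_{a,b,c,d}E(\xi_{ia}\xi_{ib}\xi_{ic}\xi_{id}),$$

a term vanishes if one of $a,b,c,d$ differs from the other three, since that factor has mean zero and is independent of the rest. In every remaining term the four indices split into two equal pairs. There are at most $3n^2$ such terms, each at most 1. By Markov's inequality,

$$P(F(\mathbf Y)\ne\mathbf x)\le\Big(\frac4\Delta\Big)^4\sum_iEZ_i^4\le\frac{768\,n^3}{\Delta^4}\to0.\qquad\blacksquare$$

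The rest of the Appendix is not needed for Theorem 1.

**Higher powers, and proof of (3).**

Let $Z$ be a sum of at most $n$ independent variables with mean zero and values in $[-1,1]$, and let $1\le k\le n$. A nonzero term in the expansion of $EZ^{2k}$ has no index occurring exactly once, so all its indices lie in some $k$-element subset of $\{1,\ldots,n\}$. Hence

$$EZ^{2k}\le\binom nk k^{2k}\le(enk)^k. \tag{4}$$

Using the power $2k$ in the preceding proof bounds the error probability by $n(16enk/\Delta^2)^k$. Take $k=\lfloor\Delta^2/(120n)\rfloor$, which is at most $n$ because $\Delta\le n$. If $k=0$, then (3) is trivial. Otherwise, since $16e^2<120$, the bound is at most $ne^{-k}$, and (3) follows. ■

**Proof of Theorem 2.**

Define $\mu_{kl}=(1-\theta)\eta_{1k}\eta_{1l}+\theta\eta_{2k}\eta_{2l}$. Then

$$\gamma=\mu_{11}+\mu_{22}-2\mu_{12}=(1-\theta)(\eta_{11}-\eta_{12})^2+\theta(\eta_{12}-\eta_{22})^2>0.$$

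Put $\varepsilon=\gamma/12$. For $x_i=k$ and $x_j=l$, the expectation $EC_{ij}$ differs from $n_1\eta_{1k}\eta_{1l}+n_2\eta_{2k}\eta_{2l}$ by at most 2. For large $n$ we thus have $|EC_{ij}/n-\mu_{x_ix_j}|<\varepsilon/2$ for all $i\ne j$.

The summands of $C_{ij}$ are independent and lie in $[0,1]$. By (4) with $k=3$ and Markov's inequality, the probability that $|C_{ij}-EC_{ij}|\ge\varepsilon n/2$ for some pair is at most

$$n^2(3en)^3\Big(\frac{2}{\varepsilon n}\Big)^6\to0.$$

It therefore suffices to show that the procedure succeeds when $n_1,n_2\ge2$ and

$$|C_{ij}/n-\mu_{x_ix_j}|<\varepsilon\qquad\text{for all } i\ne j. \tag{5}$$

Since $\max(\mu_{11},\mu_{22})\ge\mu_{12}+6\varepsilon$, the starting pair has $C_{s_1s_2}/n>\mu_{12}+5\varepsilon$. By (5), $s_1$ and $s_2$ have the same color. Our assumptions are symmetric in the two colors, so we may call it color 1. Applying (5) again gives

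$$g=\mu_{11}-\mu_{12}>4\varepsilon.$$

As long as only vertices of color 1 have been listed, an unlisted vertex of color $l$ has a score within $\varepsilon n$ of $\mu_{1l}n$. All vertices of color 1 are therefore listed first. It follows from (5) that $|d_i/n-w_i|<\varepsilon$ for all $i$, where

$$w_i=\begin{cases}\mu_{11}&\text{if } i\le n_1,\\ \mu_{12}&\text{if } i=n_1+1,\\ \min(\mu_{12},\mu_{22})&\text{if } i\ge n_1+2.\end{cases}$$

The gap $|w_t-w_{t+1}|$ equals $g$ at $t=n_1$. At $t=n_1+1$ it equals $\max(0,\mu_{12}-\mu_{22})=\max(0,g-\gamma)$, and elsewhere it is zero. The gap at $n_1$ thus exceeds each of the others by at least $\min(g,\gamma)>4\varepsilon$. Replacing $w_i$ by $d_i/n$ changes every gap by less than $2\varepsilon$, so the procedure cuts at $t=n_1$. ■
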